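# Heterogeneous Effects from Observational Panels at the Rate of a Randomized Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized decisions rest on heterogeneous treatment effects, which must often be learned from panels where units select into treatment on unobserved traits. Existing guarantees use a linear synthetic control model, low-rank outcomes, or smoothness in the latent traits. We replace these conditions by overlap of the latent propensities, for outcomes that are bounded, stationary and weakly dependent over time. Suppose there are $T_0$ periods before treatment and $T_1\le T_0$ after. For every convex, symmetric class of bounded effect functions with an intercept, we prove that the minimax squared error is, up to constants, that of a randomized experiment plus $1/(T_0T_1)$. The cost of hidden confounding therefore does not grow with the complexity of the effect. The upper bound extends to arbitrary classes and is attained adaptively, by training control weights on placebo periods. Learners that first impute counterfactuals from outcomes and then regress on $d$ features can be forced to pay $\min(d,T_0)$ times this cost.

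## 1 Introduction

Synthetic control (SC) methods compare treated units with weighted averages of untreated ones (Abadie et al., 2010). Their appeal is that they can adjust for confounders that nobody has measured. Targeting a policy requires the heterogeneous treatment effect (HTE), which describes how the effect varies with observed features. Shen, Wan, Cai and Song (2022) learn it by imputing individual effects with SC and regressing them on the features. For a linear SC model and a linear effect, with $m$ treated and $n$ control units, they state a squared error of order $(m^{-1}+n^{-1}+T_0^{-1})T_1^{-1}$. They leave nonlinear effects open.

A more basic question lies behind that one. How much harder is it to learn an effect function from an observational panel than from an experiment? One might expect the gap to widen with the flexibility of the model, since each new direction in the model is another way for confounding to pass for heterogeneity.

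**Contributions.** We show that the gap does not widen.

First, we construct pseudo-outcomes whose error has two parts. One has mean square $O(1/(T_0T_1))$. The other passes a convex test of our choice that randomization noise passes (Theorem 1). No rank, dimension or smoothness condition is placed on the confounding.

Second, we obtain an adaptive learner for arbitrary effect classes (Theorem 2) and prove it optimal. For convex symmetric classes $\mathcal F$ with an intercept and $T_1\le T_0$, Theorem 3 gives
$$
R_{\rm observational}(\mathcal F)\asymp R_{\rm randomized}(\mathcal F)+\frac1{T_0T_1}.
$$
The constants do not depend on $\mathcal F$, the features or the size of the panel.

Third, we show that imputing first and regressing second cannot attain this rate, whichever outcome-based imputation is used (Theorem 4).

## 2 Related Works

**Average effects with panel data.** Arkhangelsky et al. (2021) analyze weighted differences in differences under approximately low-rank outcomes. Arkhangelsky and Hirshberg (2023) study SC under latent overlap. Feng (2020), Athey and Imbens (2025) and Deaner et al. (2026) treat nonlinear factor models that are smooth in the latent traits. Some of these models allow forms of nonstationarity that ours does not. Chen (2023) views SC as online regression and derives guarantees under random treatment timing. We borrow both ideas. Ben-Michael and Feller (2026) discuss why, for averages, pooling treated units before imputation can help.

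**HTE with non-panel data.** Meta-learners (Künzel et al., 2019; Nie and Wager, 2021) assume that confounders are observed. Even then, the rate of an experiment is unattainable when the nuisance functions are rough (Kennedy et al., 2024). Our nuisance functions need only be measurable.

**HTE with panel data.** The closest work is Shen et al. (2022). Levi et al. (2024) fit trees with $O(\log N)$ leaves to a low-rank panel. Mehrotra et al. (2026) bound unit-level errors under low rank and repeated randomization. We know of no earlier minimax characterization for general effect classes.

**Tools.** Balancing against a function class follows Hirshberg and Wager (2021) and is related to multiaccuracy (Kern et al., 2024). We use online gradient descent (Zinkevich, 2003), the regret argument for smooth nonnegative losses (Srebro et al., 2010), and minimum distance estimation (Yatracos, 1985). Describing the experimental risk by local entropy is classical; see Neykov (2023) for convex classes. The new step is a placebo loss that separates noise from bias, so that only the noise is charged for complexity.

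## 3 Problem Formulation

### 3.1 Setup

There are $N$ units with fixed features $x_1,\dots,x_N$, observed for $T=T_0+T_1$ periods. Put $T_*=\min(T_0,T_1)$. We identify a function of the features with its vector of values. Products of vectors are coordinatewise, and
$$\langle a,b\rangle=N^{-1}\sum_i a_ib_i,\qquad \|a\|^2=\langle a,a\rangle .$$

The vector $D\in\{0,1\}^N$ marks the treated units. The potential outcomes are $Y_t(0),Y_t(1)\in[-1,1]^N$, and $\Delta_t=Y_t(1)-Y_t(0)$. We observe $D$, together with $Y_t=Y_t(0)$ for $t\le T_0$ and $Y_t=Y_t(0)+D\Delta_t$ for $t>T_0$. Let $\bar\Delta$ be the average of $\Delta_t$ over $t>T_0$. Fix $c\in(0,1/4]$ and put $\Lambda=1/c$.

**Assumption 3.1 (Latent overlap).** There is an unobserved random element $U$ such that, given $U$ and all untreated outcomes, the $D_i$ are independent Bernoulli variables with means $\pi_i=\pi_i(U)\in[c,1-c]$.

**Assumption 3.2 (Stationarity).** Given $U$, the sequence $(Y_t(0))_{t\le T}$ is strictly stationary. There is an integer $1\le g\le T_0/2$ such that, for every $t$, the conditional joint law of $(Y_s(0))_{s\le t}$ and $(Y_s(0))_{s\ge t+g}$ is within total variation $T_0^{-2}$ of the product of its marginals.

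Independent periods have $g=1$. A $\beta$-mixing coefficient that decays geometrically, even with a prefactor $N$, gives $g=O(\log(NT_0))$. Unless stated otherwise, constants in $\lesssim$ depend only on $c$.

### 3.2 Causal Estimands of Interest

Our target is the heterogeneous effect on the treated, given the aggregate shocks $V$ that occurred.

**Assumption 3.3 (Effect function).** Given an unobserved random element $V$, the pairs $(D_i,\bar\Delta_i)$ are independent across units, and
$$\mathbb E[\bar\Delta_i\mid D_i=1,V]=\delta(x_i)$$
for a function $\delta$ that may depend on $V$.

If units do not select on their gains, $\delta$ is also the HTE for all units. The leading example of the three assumptions is
$$Y_{it}(a)=y_a(x_i,U_i,V_t,\varepsilon_{it}),\qquad \pi_i=\pi(x_i,U_i).$$
Here the traits $U_i$ are independent with laws determined by $x_i$, the shocks $V_t$ are stationary and mixing, and the errors are i.i.d. These three families are mutually independent and may have infinite-dimensional entries. Apart from their ranges, $y_0,y_1,\pi$ are arbitrary measurable functions. In this model, difference in differences can have squared error of order $1/T_*$ however large $N$ is.

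## 4 Methodology

### 4.1 Placebo-Trained Weights

Let $\xi$ be a vector of $N$ independent uniform signs. A *noise test* is an even convex function $\Phi:\mathbb R^N\to[0,\infty)$ with $\mathbb E\Phi(\xi)\le1$. We choose signed weights from
$$\mathcal A=\{a:\ a_i=1\text{ if }D_i=1,\quad -\Lambda\le a_i\le0\text{ if }D_i=0\}.$$
The unknown vector $a^*=(D-\pi)/(1-\pi)$ lies in $\mathcal A$ and turns every untreated period into centered noise. We train weights to imitate this property without trying to recover $a^*$.

Put $q=\lfloor T_0/(2g)\rfloor$ and define the placebo loss
$$
\ell(z)=\min_{u+v=z}\Big\{\|u\|^2+\frac{\Lambda^2}{q}\,\Phi(v/\Lambda)\Big\}. \tag{1}
$$
Write $u(z),v(z)$ for the unique minimizer. The part $v(z)$ passes for noise, and $u(z)$ is the remaining imbalance.

> **Algorithm 1: Placebo-trained pseudo-outcomes**
>
> **Input:** the panel and a noise test $\Phi$.
>
> **Step 1. Training:** Set $a_1=D$. For $j=1,\dots,q$, let
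> $$a_{j+1}=\operatorname{Proj}_{\mathcal A}\big\{a_j-\tfrac12Y_{jg}\,u(a_jY_{jg})\big\}.$$
> **Step 2. Averaging:** Set $\hat a=q^{-1}\sum_{j=1}^q a_j$.
>
> **Step 3. Differencing:** Return $Z=\hat a(\bar Y^{\rm post}-\bar Y^{\rm base})$. The averages run over $t>T_0$ and over the last $\lceil T_0/2\rceil$ pre-treatment periods.

**Remark 4.1.** Let $\Pi$ be the orthogonal projection onto $d$ linearly independent regressors. Then $\Phi(v)=N\|\Pi v\|^2/d$ is a noise test, and $u(z)=N(N+qd)^{-1}\Pi z$. Each training step is one least squares fit of a placebo effect.

### 4.2 The Placebo-Trained Synthetic Learner

A *class* is a nonempty compact set $\mathcal F\subset[-2,2]^N$ of functions of the features. Its directions at resolution $\epsilon>0$ are
$$\mathcal S(\epsilon)=\Big\{\frac{f-f'}{\|f-f'\|}:f,f'\in\mathcal F,\ \|f-f'\|\ge\epsilon\Big\}.$$
Let $M(\epsilon)$ be the largest size of a subset of $\mathcal S(\epsilon)$ with pairwise distances at least $c/2$. Define
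$$r(\mathcal F)=\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\log(2+M(\epsilon))}{N}\Big\}.$$

We select test directions greedily. Among the points of $\mathcal S(\epsilon)$ at distance at least $c/2$ from all earlier selections, take one of least sup norm, and repeat until none remains. The resulting set $\mathcal H$ has at most $M(\epsilon)$ points. For each $w\in\mathcal S(\epsilon)$, the first selected $h$ at distance less than $c/2$ from $w$ was chosen while $w$ was eligible. Hence
$$
\|h-w\|<c/2,\qquad \|h\|_\infty\le\|w\|_\infty. \tag{2}
$$

> **Algorithm 2: Placebo-Trained Synthetic Learner (PTSL)**
>
> **Input:** the panel and classes $\mathcal F_1\subset\dots\subset\mathcal F_J$.
>
> **Step 1. Noise test:** For each $j$, choose $\epsilon_j$ attaining $r(\mathcal F_j)$ within a factor of two, with corresponding $M_j$ and $\mathcal H_j$. With empty maxima equal to zero, put
> $$|z|_j=\max_{h\in\mathcal H_j}|\langle h,z\rangle|,\qquad \lambda_j=2\sqrt{\frac{\log\{j(2+M_j)\}}N},\qquad \Psi(z)=\max_j(|z|_j-\lambda_j)_+ .$$
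> **Step 2. Pseudo-outcomes:** Obtain $Z$ from Algorithm 1 with $\Phi=N\Psi^2$.
>
> **Step 3. Estimation:** Put $G(f)=\max_l\{|Z-Df|_l-(2\Lambda+4)\lambda_l\}_+$. Let $(\hat j,\hat\delta)$ minimize $G(f)+\epsilon_j+\lambda_j$ over $j\le J$ and $f\in\mathcal F_j$.

## 5 Theory

We first control the pseudo-outcomes, then bound the risk of PTSL, and then give lower bounds. Proofs are in the appendix.

**Lemma 5.1 (Cumulative placebo loss).** Under Assumption 3.1, for every noise test,
$$\mathbb E\sum_{j=1}^q\ell\big(a_jY_{jg}(0)\big)\le6\Lambda^2.$$

**Theorem 1 (Noise plus small bias).** Under Assumptions 3.1 and 3.2, for every noise test $\Phi$, the output of Algorithm 1 can be written as $Z=D\bar\Delta+u+v$, where
$$\mathbb E\|u\|^2\le\frac{216\,\Lambda^2g^2}{T_0T_*},\qquad \mathbb E\,\Phi\Big(\frac v{2\Lambda}\Big)\le10 .$$

The bound on $u$ is the same for every test, and the individual effects are unrestricted.

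**Theorem 2 (Convergence rate for PTSL).** Under Assumptions 3.1–3.3, for any nested classes,
$$
\mathbb E\|\hat\delta-\delta\|^2\lesssim
\mathbb E\min_{j\le J}\Big\{\min_{f\in\mathcal F_j}\|f-\delta\|^2+r(\mathcal F_j)+\frac{\log j}N\Big\}+\frac{g^2}{T_0T_*}.
$$

The classes need not be convex or contain $\delta$. Table 1 lists examples. Taking nested classes gives adaptation to an unknown dimension or sparsity level.

*Table 1. Risk bounds for $\delta\in\mathcal F$, fixed $g$ and $T_1\le T_0$. No condition on the design is needed. In the last row, the constant in the first term depends on the ball.*

| Class | Risk bound |
|---|---|
| Linear in $d$ features | $d/N+1/(T_0T_1)$ |
| $s$-sparse in $p\ge2s$ features | $s\log(ep/s)/N+1/(T_0T_1)$ |
| Hölder ball of order $s$ on $[0,1]^d$ | $N^{-2s/(2s+d)}+1/(T_0T_1)$ |

Let $R_{\rm obs}(\mathcal F)$ be the minimax value of $\mathbb E\|\hat\delta-\delta\|^2$ over laws satisfying Assumptions 3.1–3.3 with $\delta\in\mathcal F$ almost surely. Let $R_{\rm rct}(\mathcal F)$ be the same quantity when treatment is assigned by fair coin flips, independent of everything else.

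**Theorem 3 (The cost of hidden confounding).** Let $\mathcal F$ be any class that is convex, satisfies $\mathcal F=-\mathcal F$, and contains the constant function $1$. Then $R_{\rm rct}(\mathcal F)\asymp r(\mathcal F)$, and
$$
R_{\rm rct}(\mathcal F)+\frac1{T_0T_*}\ \lesssim\ R_{\rm obs}(\mathcal F)\ \lesssim\ R_{\rm rct}(\mathcal F)+\frac{g^2}{T_0T_*}.
$$

For fixed $g$, a panel therefore attains the rate of an experiment exactly when $T_0T_*\gtrsim1/R_{\rm rct}(\mathcal F)$. Richer classes reach this benchmark with shorter panels.

Next consider *two-step learners*. Such a learner imputes the missing outcomes of each treatment group by arbitrary functions of $D$, all pre-treatment outcomes and the other group's post-treatment outcomes. Within each group it regresses the imputed effects on $(1,x)$ by minimum-norm least squares. It returns a fixed convex combination $\tilde\delta$ of the two fits. The one-side X-learner of Shen et al. (2022) with least squares has this form. So does their two-side X-learner with a constant propensity weight.

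**Theorem 4 (Two-step learners pay for dimension).** Let $T_1\le T_0$ and $N\ge8(d+1)$. There is a law with i.i.d. uniform features on $\{\pm1\}^d$, with $\Pr(D_i=1\mid x_i)=1/2$ and with no treatment effect, that has the following properties. Given the features, Assumptions 3.1–3.3 hold with $g=1$. For a fresh uniform $x$, every two-step learner satisfies
$$\mathbb E\{\tilde\delta(x)-\delta(x)\}^2\ge\frac{\min(d,T_0)}{384\,T_0T_1}.$$

Under this law, run PTSL on the affine functions bounded by 2 on the cube. As $N\to\infty$, its risk at a fresh $x$ is $O(1/(T_0T_1))$, by Theorem 2 and convergence of the Gram matrix. When $T_1=1$ and $d\ge T_0$, this is $O(1/T_0)$, while every two-step learner has risk at least $1/384$.

For the next result, let $\phi_i\in\mathbb R^d$ be regressors of full rank, with projection $\Pi$. Define
$$\hat\delta^{\rm lin}_i=\phi_i^\top\Big(\sum_kD_k\phi_k\phi_k^\top\Big)^{-1}\sum_k\phi_kZ_k$$
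on the event $\mathcal E$ that $\sum_kD_k\phi_k\phi_k^\top\succeq(c/2)\sum_k\phi_k\phi_k^\top$.

**Corollary 5.1 (Transitory effect noise).** Let Assumptions 3.1–3.3 hold. Suppose that, given $D$, the residuals $\Delta_{it}-\delta(x_i)$ of treated units are centered and uncorrelated over $(i,t)$. With the test of Remark 4.1,
$$\mathbb E\big[\|\hat\delta^{\rm lin}-\delta\|^2\mathbf 1_{\mathcal E}\big]\lesssim\mathbb E\|\delta-\Pi\delta\|^2+\frac g{T_*}\Big(\frac dN+\frac g{T_0}\Big).$$

For fixed $d,g$ and $T_1\le T_0$, this is the rate stated by Shen et al. (2022). It now holds without an SC model, and series regressors extend it to nonlinear effects.

**Corollary 5.2 (Subgroups and treatment rules).** Let Assumptions 3.1 and 3.2 hold, and let $\mathcal C$ be a family of subgroups with VC dimension $d\ge1$. For a suitable noise test,
$$\mathbb E\sup_{C\in\mathcal C}\langle\mathbf 1_C,Z-D\bar\Delta\rangle^2\lesssim\frac dN+\frac{g^2}{T_0T_*}.$$
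In particular, measure the welfare of a rule $C$ on the treated by $\langle\mathbf 1_C,D\bar\Delta\rangle$. The maximizer of $\langle\mathbf 1_C,Z\rangle$ then has expected regret $\lesssim\sqrt{d/N}+g/\sqrt{T_0T_*}$.

Finally, we relax the assumptions in three directions.

**Proposition 5.1.**

(a) *Trends.* Suppose $Y_t(0)=\mu_t\mathbf 1+W_t$ with arbitrary real $\mu_t$, where $W_t\in[-\frac12,\frac12]^N$ satisfies Assumptions 3.1 and 3.2 and $|\Delta_{it}|\le2$. Subtract the control mean from each period, and set $Z=0$ if there are no controls. Then Theorem 1 holds with $4(1-c)^N$ added to its first bound, and Theorem 2 is unchanged.

(b) *Arbitrary outcome paths.* Drop Assumption 3.2. Suppose the first treated period $S$ is uniform on $\{1,\dots,q\}$ for a given $q$, independently of $(U,D,Y(0))$. Train with $g=1$ on the periods before $S$, and set $Z=a_SY_S$. Then Theorems 1 and 2 hold for the effect in period $S$, with $1/q$ in place of $g^2/(T_0T_*)$.

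(c) *Selection on past outcomes.* Suppose the $Y_t(0)$ are i.i.d. given $U$ and Assumption 3.3 holds. In Assumption 3.1, let $\pi_i$ also depend on all pre-treatment outcomes. Let $\hat a$ minimize $\sum_{t\le T_0}\|\Pi(aY_t)\|^2$ over $\mathcal A$, and set $Z=\hat a\bar Y^{\rm post}$. Then
$$\mathbb E\big[\|\hat\delta^{\rm lin}-\delta\|^2\mathbf 1_{\mathcal E}\big]\lesssim\mathbb E\|\delta-\Pi\delta\|^2+\frac dN+\frac{\log(NT_0)}{T_0}.$$

## 6 Discussions

In a stationary panel with latent overlap, the number of units pays for the complexity of the effect and the number of periods pays for confounding. The two costs add when the weights are trained against the effect class.

Several questions remain. First, Algorithm 2 can take exponential time, although the linear learner needs only least squares fits. Second, we have not determined the sharp dependence on $c$ and $g$. Third, the lower bound in Theorem 3 uses effects that vary with the shocks, so it does not establish optimality when effects are known to be constant in time. Finally, we handle selection on the entire outcome history only for linear and series learners.

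## Appendix A: Proofs

We use two elementary facts. First, if $W$ has independent centered coordinates in $[-1,1]$ and $\Phi$ is convex, then
$$\mathbb E\Phi(W)\le\mathbb E\Phi(\xi). \tag{A.1}$$
To see this, round each $W_i$ independently to a sign with conditional mean $W_i$ and apply Jensen's inequality.

Second, for odd $K$, symmetry and the inequality $\mathbb E|\xi_1+\dots+\xi_K|\ge\sqrt{K/2}$ (Szarek, 1976) give
$$\alpha_K:=\mathbb E\big[\xi_1\operatorname{sign}(\xi_1+\dots+\xi_K)\big]\ge(2K)^{-1/2}. \tag{A.2}$$

### A.1 Proof for Lemma 5.1

The function $\ell$ is the Moreau envelope of a finite convex function. It is therefore convex with gradient $2u(z)$ (Moreau, 1965). Also $\|u(z)\|^2\le\ell(z)$ by (1).

Write $y_j=Y_{jg}(0)$, $u_j=u(a_jy_j)$, $\ell_j=\ell(a_jy_j)$ and $\ell_j^*=\ell(a^*y_j)$. Convexity gives $2\langle u_j,(a_j-a^*)y_j\rangle\ge\ell_j-\ell_j^*$. Since $a^*\in\mathcal A$ and $\|y_j\|_\infty\le1$,
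$$
\begin{aligned}
\|a_{j+1}-a^*\|^2&\le\|a_j-a^*\|^2-\langle u_j,(a_j-a^*)y_j\rangle+\tfrac14\|u_j\|^2\\
&\le\|a_j-a^*\|^2-\tfrac14\ell_j+\tfrac12\ell_j^* .
\end{aligned}
$$
Summing and using $\|a_1-a^*\|\le\Lambda$ yields $\sum_j\ell_j\le2\sum_j\ell_j^*+4\Lambda^2$.

Given $U$ and $Y(0)$, the coordinates of $a^*y_j/\Lambda$ are independent, centered and bounded by one. Taking $u=0$ in (1) and applying (A.1) gives $\mathbb E\ell_j^*\le\Lambda^2/q$. The lemma follows. ∎

### A.2 Proof for Theorem 1

Put $\beta=T_0^{-2}\le1/q$. By Assumption 3.1, the law of $Y(0)$ given $(U,D)$ equals its law given $U$. We may thus apply Assumption 3.2 conditionally on $(U,D)$. If two blocks of periods are at least $g$ apart, replacing the later one by an independent copy changes the expectation of any function by at most $\beta$ times the length of its range.

Jensen's inequality gives $\Phi(0)\le1$. Hence $0\le\ell(z)\le2\Lambda^2$ whenever $\|z\|\le\Lambda$.

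**Step 1: Generalization.** Let $L(a)=\mathbb E[\ell(aY_1(0))\mid U]$ for fixed $a$. This function is convex. The iterate $a_j$ uses only $D$ and periods up to $(j-1)g$, so
$$\mathbb EL(a_j)\le\mathbb E\ell(a_jY_{jg}(0))+2\Lambda^2\beta .$$
By convexity and Lemma 5.1, $\mathbb EL(\hat a)\le8\Lambda^2/q$.

Call the baseline and post-treatment periods *evaluation periods*. They all exceed $qg$, while $\hat a$ uses only periods up to $(q-1)g$. Therefore each evaluation period $t$ satisfies
$$\mathbb E\ell(\hat aY_t(0))\le10\Lambda^2/q. \tag{A.3}$$

**Step 2: The noise.** We have $Z=D\bar\Delta+\sum_t\omega_t\hat aY_t(0)$, summed over evaluation periods, with
$$\sum_t\omega_t=0,\qquad\sum_t|\omega_t|=2,\qquad\sum_t\omega_t^2\le3/T_* .$$
Define $u=\sum_t\omega_tu(\hat aY_t(0))$ and $v=\sum_t\omega_tv(\hat aY_t(0))$. Since $\Phi$ is even and convex, (1) and (A.3) give
$$\mathbb E\Phi\Big(\frac v{2\Lambda}\Big)\le\sum_t\frac{|\omega_t|}2\,\frac q{\Lambda^2}\,\mathbb E\ell(\hat aY_t(0))\le10 .$$

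**Step 3: The bias.** Let $\psi:\mathbb R^N\to\mathbb R^N$ satisfy $\|\psi(z)\|^2\le\min\{2\Lambda^2,\kappa\ell(z)\}$ for $\|z\|\le\Lambda$. We claim that
$$
\mathbb E\Big\|\sum_t\omega_t\psi(\hat aY_t(0))\Big\|^2\le\frac{48\Lambda^2g\kappa}{qT_*}+24\Lambda^2\beta. \tag{A.4}
$$
The squared norm is at most $8\Lambda^2$. Replacing the evaluation block by an independent copy $(Y_t')$ thus costs at most $8\Lambda^2\beta$.

Condition on $(U,D,\hat a)$. The vectors $\psi_t=\psi(\hat aY_t')$ have a common mean $\bar\psi$, which cancels because $\sum_t\omega_t=0$. The conditional second moment equals
$$\sum_{s,t}\omega_s\omega_t\,\mathbb E\langle\psi_s-\bar\psi,\psi_t-\bar\psi\rangle .$$
For $|s-t|<g$, the covariance is at most $\kappa L(\hat a)$ in absolute value, and the sum of $|\omega_s\omega_t|$ over these pairs is at most $2g\sum_t\omega_t^2\le6g/T_*$. For $|s-t|\ge g$, the covariance is at most $4\Lambda^2\beta$ in absolute value, and these pairs contribute at most $16\Lambda^2\beta$. Taking expectations proves (A.4).

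Apply (A.4) with $\psi=u(\cdot)$ and $\kappa=1$. Since $q\ge T_0/(4g)$, we obtain $\mathbb E\|u\|^2\le216\Lambda^2g^2/(T_0T_*)$. ∎

### A.3 Proof for Theorem 2 and Table 1

**Step 1: The test is valid.** For $\|h\|\le1$, Hoeffding's inequality gives $\Pr(|\langle h,\xi\rangle|>t)\le2e^{-Nt^2/2}$. Integrating yields $\mathbb E(|\langle h,\xi\rangle|-\lambda)_+^2\le4N^{-1}e^{-N\lambda^2/2}$. Thus
$$\mathbb E\Psi(\xi)^2\le\frac4N\sum_j\frac{M_j}{j^2(2+M_j)^2}\le\frac1N,$$
and $N\Psi^2$ is a noise test.

Define $\Psi'$ in the same way, with each $h$ replaced by $h^2/\|h\|_\infty$. These vectors also have norm at most one. By (A.1), the variable $Q=\Psi'(D-\pi)$ satisfies $\mathbb EQ^2\le1/N$.

**Step 2: The directions detect differences.** Let $f,f'\in\mathcal F_l$ with $\rho=\|f-f'\|\ge\epsilon_l$. By (2), some $h\in\mathcal H_l$ is within $c/2$ of $(f-f')/\rho$ and has $\|h\|_\infty\le4/\rho$. Since $\langle h^2,\pi\rangle\ge c$,
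$$
\begin{aligned}
\langle h,D(f-f')\rangle&\ge\rho\langle h^2,D\rangle-\rho c/2\\
&\ge\rho c/2-\rho|\langle h^2,D-\pi\rangle|\ \ge\ \rho c/2-4(\lambda_l+Q).
\end{aligned}
$$
Consequently, for all $f,f'\in\mathcal F_l$,
$$\|f-f'\|\le\epsilon_l+2\Lambda\{|D(f-f')|_l+4\lambda_l+4Q\}. \tag{A.5}$$

**Step 3: Conclusion.** Put $\eta=D(\bar\Delta-\delta)$. Given $V$, its coordinates are independent, centered and bounded by 4. We have $Z-D\delta=\eta+u+v$. The triangle inequality gives $G(f)\le\|f-\delta\|+W$ for every $f$, where
$$W=\|u\|+2\Lambda\Psi\big(v/(2\Lambda)\big)+4\Psi(\eta/4).$$
Theorem 1 and (A.1) give $\mathbb EW^2\lesssim N^{-1}+g^2/(T_0T_*)$.

Take any $j$ and $f\in\mathcal F_j$, and put $B=G(f)+\epsilon_j+\lambda_j$ and $l=\max(j,\hat j)$. By minimality, $G(\hat\delta)\le B$ and $\epsilon_l+\lambda_l\le B$. Hence
$$|D(\hat\delta-f)|_l\le G(\hat\delta)+G(f)+2(2\Lambda+4)\lambda_l\lesssim B .$$
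Both $\hat\delta$ and $f$ belong to $\mathcal F_l$, so (A.5) gives
$$\|\hat\delta-\delta\|\lesssim\|f-\delta\|+\epsilon_j+\lambda_j+W+Q .$$
This holds pathwise for all $(j,f)$. Minimize, square and take expectations, noting that $r(\mathcal F_j)\ge(\log2)/N$. ∎

For Table 1, volume comparison gives $M(\epsilon)\le(1+4/c)^d$ in the linear case and $M(\epsilon)\le\binom p{2s}(1+4/c)^{2s}$ in the sparse case. In general, cover $\mathcal F$ by $n_\epsilon$ balls of radius $c\epsilon/20$. Two directions arising from the same ordered pair of balls are within $2c/5$ of each other, so $M(\epsilon)\le n_\epsilon^2$. For a Hölder ball, the classical entropy bound $\log n_\epsilon=O(\epsilon^{-d/s})$ gives the last row.

### A.4 Proof for Theorem 3

Write $r=r(\mathcal F)$.

**Step 1: Upper bounds.** Theorem 2 with $J=1$ gives $R_{\rm obs}\lesssim r+g^2/(T_0T_*)$. In an experiment, use
$$Z=(2D-1)\bar Y^{\rm post}=D\bar\Delta+(2D-1)\bar Y^{\rm post}(0).$$
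By (A.1), the conclusion of Theorem 1 holds for this $Z$ with $u=0$. Section A.3 then gives $R_{\rm rct}\lesssim r$.

**Step 2: The experimental lower bound.** For $f\in\mathcal F$ with $\|f\|_\infty\le1/2$, define an experiment $P_f$ as follows. Untreated outcomes are zero. The treated outcome of unit $i$ is a sign with mean $f_i$, constant over time and independent across units. Then $\delta=f$, and $\mathrm{KL}(P_f,P_{f'})\le N\|f-f'\|^2$.

Take $\epsilon^2=r/2$ and $M=M(\epsilon)$. The definition of $r$ implies $\log(2+M)\ge N\epsilon^2$.

Suppose $N\epsilon^2\ge4$. Then $\log M\ge N\epsilon^2/2\ge2$. Take separated directions $h_1,\dots,h_M\in\mathcal S(\epsilon)$ and put $f_k=\epsilon h_k/8$. Each $f_k$ equals $\theta(f-f')/2$ for some $f,f'\in\mathcal F$ and $0<\theta\le1/4$. By convexity and symmetry, $f_k\in\mathcal F$, and $\|f_k\|_\infty\le1/2$. Pairwise distances lie in $[c\epsilon/16,\epsilon/4]$, so pairwise divergences are at most $(\log M)/8$. By Fano's inequality, any test among the $P_{f_k}$ has average error probability at least $1-1/8-(\log2)/2>1/2$. Thus $R_{\rm rct}\gtrsim\epsilon^2$.

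Suppose instead that $N\epsilon^2<4$. The constants $\pm1/(4\sqrt N)$ belong to $\mathcal F$ and have divergence at most $1/4$. The two-point bound gives $R_{\rm rct}\gtrsim1/N\gtrsim r$.

In both cases $R_{\rm obs}\ge R_{\rm rct}\gtrsim r$.

**Step 3: The confounding lower bound.** Let $K=2T_0+1$, and index laws by $\sigma\in\{\pm1\}^K$. The pairs $(D_i,U_i)$ are i.i.d., with $D_i$ a fair coin. For a control, $U_i$ is uniform on $\{\pm1\}^K$. For a treated unit, $U_i$ has density $1+\frac12\operatorname{sign}(\sigma^\top u)$ relative to the uniform law. Then $\pi_i\in\{1/3,3/5\}$.

Independently, let the $V_t$ be i.i.d. uniform on $\{1,\dots,K\}$. Set $Y_{it}(0)=U_{i,V_t}$ and $Y_{it}(1)=0$. All three assumptions hold. If $n_k$ counts the post-treatment periods with $V_t=k$, then $\delta$ is the constant
$$\delta=-\frac{\alpha_K}{2T_1}\sum_kn_k\sigma_k\in[-\tfrac12,\tfrac12],$$
which belongs to $\mathcal F$.

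Put the uniform prior on $\sigma$. Reveal $V$ and the signs $\sigma_k$ for $k\in I=\{V_1,\dots,V_{T_0}\}$. The law of the control outcomes does not involve $\sigma$. A treated unit reveals only $(U_{ik})_{k\in I}$, whose density is
$$1+\tfrac12\,\mathbb E\operatorname{sign}\Big(\sum_{k\in I}\sigma_ku_k+\sum_{k\notin I}\xi_k\Big).$$
Hence the signs outside $I$ remain independent and uniform under the posterior.

There are at least $K/2$ indices outside $I$. The counts $n_k$ are independent of $I$ and satisfy $\mathbb En_k^2\ge\max(T_1/K,T_1^2/K^2)$. By (A.2), the Bayes risk is at least
$$\frac{\alpha_K^2}{4T_1^2}\,\mathbb E\sum_{k\notin I}n_k^2\ge\frac1{16K\min(T_1,K)}\ge\frac1{144\,T_0T_*}.$$
Combining the three steps proves the theorem. ∎

### A.5 Proof for Theorem 4

**Step 1: Construction.** Let $K$ be the smallest odd integer that is at least $4T_0/d$. Give unit $i$ independent uniform signs $\zeta_i$ and $(U_{ikl})_{k\le d,\,l\le K}$. Put
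$$x_{ik}=\operatorname{sign}\sum_lU_{ikl},\qquad\pi_i=\tfrac12+\tfrac14\zeta_i .$$
In each period, independently draw a uniform pair $V_t=(k_t,l_t)$ and a uniform sign $\sigma_t$. Set $Y_{it}(0)=Y_{it}(1)=\sigma_t\zeta_iU_{i,V_t}$. The assumptions hold given the features, and
$$\mathbb E[\zeta_iU_{ikl}\mid x_1,\dots,x_N,D]=(2D_i-1)\,\alpha_Kx_{ik}/2. \tag{A.6}$$

Let $X_1,X_0$ be the design matrices of the two groups, including the intercept. A nonzero affine function vanishes on at most half of the cube. Each new unit therefore raises the rank of $X_1$ with probability at least $1/4$ until that rank is full. By Markov's inequality and $N\ge8(d+1)$, $X_1$ has full column rank with probability at least $1/2$. The same holds for $X_0$.

**Step 2: Correlation with a fresh shock.** Condition on $V=(V_t)_{t\le T}$. Call a post-treatment period $t$ *fresh* if its pair $V_t$ occurs in no other period, and fix such a $t$. The treated-side coefficient is $\hat\theta_1=X_1^+(\bar Y^{\rm tr}-\hat Y^{\rm tr})$, where $X_1^+$ is the pseudo-inverse and $\hat Y^{\rm tr}$ is the time-averaged imputation.

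Flip $\sigma_t$ together with $U_{j,V_t}$ for every control $j$. This preserves the joint law. It leaves $D$, $X_1$, all pre-treatment outcomes and all control outcomes unchanged. Hence $\mathbb E[\sigma_tX_1^+\hat Y^{\rm tr}\mid V]=0$. The data take finitely many values, so this expectation exists. By (A.6),
$$\mathbb E[\sigma_t\hat\theta_1\mid V]=\frac{\alpha_K}{2T_1}\,\mathbb E[X_1^+X_1]\,e_{k_t},$$
where $e_k$ is the coordinate vector of feature $k$. The matrix $X_1^+X_1$ is an orthogonal projection, and it is the identity with probability at least $1/2$. Coordinate $k_t$ of this vector is therefore at least $\alpha_K/(4T_1)$.

The same argument applies to the control side. There, observed outcomes enter the imputed effect with a minus sign, and (A.6) also changes sign. The bound thus holds for any fixed convex combination $\hat\theta$ of the two coefficients.

**Step 3: Conclusion.** Since $dK\ge2T$, each post-treatment period is fresh with probability at least $1/2$. The signs $\sigma_t$ are orthonormal, so Bessel's inequality and (A.2) give
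$$\mathbb E\tilde\delta(x)^2=\mathbb E\,\hat\theta^\top\hat\theta\ge\frac{T_1}2\Big(\frac{\alpha_K}{4T_1}\Big)^2\ge\frac1{64KT_1}.$$
Finally, $K\le6\max(1,T_0/d)$. ∎

### A.6 Proofs for Corollaries 5.1 and 5.2

On $\mathcal E$, the vector $w=\hat\delta^{\rm lin}-\Pi\delta$ satisfies $(c/2)\|w\|^2\le\langle w,Dw\rangle=\langle w,Z-D\Pi\delta\rangle$. With $\eta$ as in Section A.3, it follows that
$$\|\hat\delta^{\rm lin}-\delta\|\lesssim\|\delta-\Pi\delta\|+\|\Pi\eta\|+\|\Pi(Z-D\bar\Delta)\|. \tag{A.7}$$
Uncorrelated residuals give $\mathbb E\|\Pi\eta\|^2\le16d/(NT_1)$. For the test of Remark 4.1, (1) gives $\|\Pi z\|^2\le2(1+qd/N)\ell(z)$. Applying (A.4) with $\psi=\Pi$ and $\kappa=2(1+qd/N)$ proves Corollary 5.1.

For Corollary 5.2, put $p(z)=\sup_{C\in\mathcal C}|\langle\mathbf 1_C,z\rangle|\le\|z\|$. The chaining bound for VC classes gives $\mathbb Ep(\xi)\lesssim\sqrt{d/N}$ (Vershynin, 2018, Section 8.3). Bounded differences give $\operatorname{Var}p(\xi)\le1/N$. Thus a universal multiple of $Np^2/d$ is a noise test, and Theorem 1 gives the claim. The regret is at most $2p(Z-D\bar\Delta)$. ∎

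### A.7 Proof for Proposition 5.1

(a) The demeaned untreated outcome is $y_t=W_t-\bar W_t\mathbf 1\in[-1,1]^N$, where $\bar W_t$ is the control mean. Set $y_t=0$ if there are no controls. Given $(U,D)$, this sequence is stationary and satisfies the same mixing bound. Since $\Phi$ is even and convex and $|\bar W_t|\le1/2$,
$$\Phi(a^*y_t/\Lambda)\le\tfrac12\Phi(2a^*W_t/\Lambda)+\tfrac12\Phi(a^*/\Lambda).$$
By (A.1), the right side has expectation at most one. Sections A.1 and A.2 now apply to $y_t$. On the event of no controls, take $v=0$ and $u=-D\bar\Delta$. This event has probability at most $(1-c)^N\lesssim1/N$.

(b) Run the recursion on the untreated path $Y_1(0),\dots,Y_q(0)$. The iterate $a_S$ uses only observed periods. Lemma 5.1 does not use Assumption 3.2, so averaging over $S$ gives $\mathbb E\ell(a_SY_S(0))\le6\Lambda^2/q$. The minimizer in (1) supplies the required $u$ and $v$, because $\Phi(v/(2\Lambda))\le\Phi(v/\Lambda)$. Section A.3 applies unchanged.

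(c) Put $B_t=\operatorname{diag}(Y_t(0))\,\Pi\operatorname{diag}(Y_t(0))$. Then $0\preceq B_t\preceq I$ and $\langle a,B_ta\rangle=\|\Pi(aY_t(0))\|^2$. Let $B=\mathbb E[B_t\mid U]$, let $\hat B$ be the pre-treatment average of the $B_t$, and put $\lambda=16\log(NT_0)/T_0$.

We use the matrix Chernoff bound (Tropp, 2012). For $T_0$ independent $N\times N$ matrices with mean $I$ and spectrum in $[0,R]$, their average dominates $I/2$ except with probability at most $Ne^{-T_0/(8R)}$. If $\lambda\le1$, apply this given $U$ to
$$(B+\lambda I)^{-1/2}(B_t+\lambda I)(B+\lambda I)^{-1/2},\qquad R=2/\lambda .$$
It shows that $B\preceq2\hat B+\lambda I$ with probability at least $1-1/T_0$. If $\lambda>1$, this inequality always holds.

Given $U$, post-treatment untreated outcomes are independent of $D$ and the pre-treatment data. By minimality of $\hat a$ and (A.1), every $t>T_0$ satisfies
$$
\begin{aligned}
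\mathbb E\|\Pi(\hat aY_t(0))\|^2=\mathbb E\langle\hat a,B\hat a\rangle
&\le2\,\mathbb E\langle a^*,\hat Ba^*\rangle+\Lambda^2(\lambda+1/T_0)\\
&\le\Lambda^2(2d/N+\lambda+1/T_0).
\end{aligned}
$$
Average over $t$ by Jensen's inequality. Then apply (A.7), with $\mathbb E\|\Pi\eta\|^2\le16d/N$ from Assumption 3.3. ∎
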